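\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Smat}{\mathbb S}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
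\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Least-favourable information for likelihood-ratio tests\\
under semidefinite constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a regular null point, the likelihood-ratio statistic for the rank of a
positive-semidefinite matrix has a chi-bar-square limit. Its weights depend
on the profiled information, and so on the design and on nuisance
parameters. We determine the least-favourable information for Gaussian
covariance-component models.

Let $p$ be the corank under test, and suppose that profiling removes at most
a fraction $\rho<1/p$ of the information in each rank-one direction. We
prove that the limit is stochastically dominated by the law attached to the
quadratic form $\|B\|_F^2-\rho(\tr B)^2$, and that this extremiser is unique
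up to congruence. In particular, for testing that a random-effects
covariance matrix vanishes, balanced designs are least favourable among all
designs with the same mean cluster size. Another consequence is a matrix
form of Slepian's inequality: a centred Gaussian symmetric matrix with
nonnegatively correlated quadratic forms is at least as likely to be
positive semidefinite as a matrix from the Gaussian orthogonal ensemble.

The proof rests on a property of every proper convex cone. The gradient of a
chi-bar-square tail probability with respect to the information always
exists, and it has exactly one negative eigenvalue. It also follows that the
worst anisotropy with a given condition number has rank one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The practical value of Wilks' theorem is that its limit does not depend on
the Fisher information. This property is lost on the boundary of the
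parameter space. When the local alternative is a convex cone, the limit is a
chi-bar-square mixture whose weights are determined by the cone in the
information metric \citep{Chernoff1954,Shapiro1985}. Tests on the covariance
matrix of random effects are a standard instance
\citep{StramLee1994,Baey2019}. The weights are known in the isotropic case,
which arises in balanced multivariate layouts
\citep{Anderson1989,Amemiya1990,Kuriki1993}. For an unbalanced design they
are generally simulated from an estimate of the information.

We consider the hypotheses
\begin{equation}
H_0:\ \Sigma\succeq0,\ \rank(\Sigma)\le r,
\qquad H_1:\ \Sigma\succeq0,
\label{eq:hypotheses}
\end{equation}
for a symmetric $q\times q$ matrix $\Sigma$, and put $p=q-r$.
\citet{Concordet2026} reduces the limit at a point of rank $r$, the top
stratum of the null, to a single information operator on the symmetric
$p\times p$ matrices. His examples show that anisotropy can move the
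critical value in either direction, and that profiling a residual variance
can raise it. He also differentiates the critical value with respect to the
operator, under a level-set regularity assumption, in order to search for
least-favourable orientations. This leaves a global question. Among the
information operators that covariance models can produce, which gives the
largest critical value?

The general answer available so far is the half-space bound
$\frac12\chi^2_{d-1}+\frac12\chi^2_d$, with $d=p(p+1)/2$, of
\citet{Perlman1969}; see also \citet{KoddePalm1986}. Its mean is $d-1/2$,
whereas the isotropic law has mean $d/2$. Sharp bounds over the design are
classical for the polyhedral cone of simply ordered means
\citep{RobertsonWright1982}, and for an orthant the inequality of
\citet{Slepian1962} compares the atoms at zero. For linear images of general
cones, \citet{AmelunxenLotz2014} and \citet{AmelunxenLotzWalvin2020} give
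moment comparisons and condition-number bounds. These results do not
identify an extremal law for the semidefinite cone.

Our first result concerns an arbitrary proper cone.
Theorem~\ref{thm:signature} shows that the shape derivative of
\citet{Concordet2026} exists with no regularity assumption, and that as an
operator it has exactly one negative eigenvalue. The reason is that the
derivative is a negative multiple of the Hessian of a log-concave function.
One consequence is that least-favourable operators under two-sided Loewner
bounds are rank-one perturbations.

Our second and main result, Theorem~\ref{thm:main}, solves the extremal
problem for the semidefinite cone. Before profiling, the information of a
Gaussian covariance model pairs any two positive-semidefinite directions
nonnegatively. Profiling can destroy this property. We measure its effect by
the largest fraction $\rho$ of information lost in a rank-one direction. For
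$\rho<1/p$ the least-favourable information is
$\|B\|_F^2-\rho(\tr B)^2$, simultaneously at all levels. For $\rho\ge1/p$
the half-space bound cannot be improved.

Our third result evaluates $\rho$ in linear mixed models. For testing
$\Sigma=0$ with unknown residual variance and mean cluster size $\bar m>q$,
one can take $\rho=1/\bar m$ whatever the covariates. Balanced designs
attain the bound. Thus one critical value, depending only on $q$, $\bar m$
and the level, is asymptotically valid for all these designs. We also give a
bound for positive $r$ and for crossed random effects.

The external ingredients are the conic Steiner formula
\citep{McCoyTropp2014}, the theorem of \citet{Prekopa1973} on marginals of
log-concave functions, and the scaling point of \citet{NesterovTodd1997}.
The closest work in method is that of \citet{FuWang2026}, who use the
Alexandrov--Fenchel inequality to prove that the weights of a fixed cone
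form a log-concave sequence. Here Brunn--Minkowski theory is used to compare
different cones, and their theorem is not needed.

Section~\ref{sec:framework} fixes notation. Section~\ref{sec:shape} treats
the shape derivative, and Section~\ref{sec:extremal} proves the main
theorem. Section~\ref{sec:applications} applies it to mixed models, and
Section~\ref{sec:discussion} describes what remains open.

\section{Framework and notation}
\label{sec:framework}

\subsection{Cones and the reduced experiment}

Let $E$ be a Euclidean space of dimension $d\ge1$. Let $Y$ be standard
Gaussian in $E$, with density $\phi$. For a self-adjoint operator $\cI$ we
write $\cI[A,B]=\langle A,\cI B\rangle$ and $\cI[B]=\cI[B,B]$. The symbol
$\preceq$ denotes the Loewner order, for operators as well as matrices, and
$(a\otimes b)h=\langle b,h\rangle a$.

A cone $C\subset E$ is \emph{proper} if it is closed, convex, pointed and
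has nonempty interior. Its polar is $C^\circ$, its dual is $C^*=-C^\circ$,
and $\Pi_C$ is the metric projection. For $\cI\succ0$, define
\begin{equation}
T_\cI(y)=\max_{B\in C}\bigl\{2\langle \cI^{1/2}y,B\rangle-\cI[B]\bigr\}
=\|\Pi_{\cI^{1/2}C}(y)\|^2,
\qquad
P_c(\cI)=\Pr\{T_\cI(Y)>c\}.
\label{eq:statistic}
\end{equation}
We abbreviate $T_\cI(Y)$ to $T_\cI$, and denote its upper-$\alpha$ critical
value by $q_\alpha(\cI)$. By the conic Steiner formula,
\begin{equation}
P_c(\cI)=\sum_{j=1}^d v_j(\cI)\Pr(\chi_j^2>c),\qquad c\ge0,
\label{eq:steiner}
\end{equation}
where the $v_j(\cI)$ are the conic intrinsic volumes of $\cI^{1/2}C$. If $g$
is a linear automorphism of $C$, then $g^*\cI g$ and $\cI$ give isometric
cones and hence the same law. In particular, $P_c$ is unchanged when $\cI$
is multiplied by a positive scalar.

The link with \eqref{eq:hypotheses} is as follows. Let $\Smat^p$ be the
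space of symmetric $p\times p$ matrices with the Frobenius inner product,
and $\Smat^p_+$ its positive-semidefinite cone. Suppose that $\Sigma_0$ has
rank $r$, and let the columns of $U\in\mathbb R^{q\times p}$ be an
orthonormal basis of its kernel. Let $\mathcal F\succ0$ be the Fisher
information for $(\psi,\Sigma)$, where $\psi$ is a regular nuisance
parameter. Under uniform local asymptotic normality and localisation
\citep[Assumptions~2.1 and~3.2, Theorem~3.3]{Concordet2026}, the
likelihood-ratio statistic converges in law to $T_\cI$ with $C=\Smat_+^p$
and
\begin{equation}
\cI[B]=\min\{\mathcal F[(a,H)]:\ U^\top HU=B\}.
\label{eq:profile}
\end{equation}
This $\cI$ is the inverse of the reduced covariance of that paper.

\subsection{Acute operators and information loss}
\label{subsec:admissible}

To allow several covariance components, let
$E=\Smat^{p_1}\oplus\dots\oplus\Smat^{p_\ell}$. We view $E$ as a space of
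block-diagonal matrices of order $p=\sum_a p_a$, and put
$C=E\cap\Smat_+^p$, so that $C^*=C$. Problem \eqref{eq:hypotheses} is the
case $\ell=1$. We assume $p\ge2$, since for $p=1$ the law does not depend on
$\cI$.

An \emph{atom} is a matrix $uu^\top\in E$ with $\|u\|=1$. For a
block-diagonal matrix $A$, put $\cQ_A(B)=ABA^\top$. When $A$ is invertible,
$\cQ_A$ is an automorphism of $C$, and we call the map
$\cI\mapsto\cQ_A^*\cI\cQ_A$ a \emph{congruence}. A self-adjoint operator
$\cK$ is \emph{acute} if $\cK[B,B']\ge0$ for all $B,B'\in C$, or
equivalently if $\cK C\subseteq C$. It suffices to check the inequality on
atoms. For $W\in C$, the operator $\cQ_W$ is acute and positive
semidefinite.

\begin{definition}[Admissible pairs]
\label{def:admissible}
Let $0\le\rho<1$. A pair $(\cK,\cI)$ is \emph{$\rho$-admissible} if $\cK$ is
acute, $0\prec\cI\preceq\cK$, and
\[
(\cK-\cI)[uu^\top]\le\rho\,\cK[uu^\top]\qquad\text{for every atom }uu^\top.
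\]
\end{definition}

In applications $\cK$ and $\cI$ are the information before and after
profiling. Admissibility is preserved when the same congruence is applied to
both operators. For $\rho<1/p$, the basic example is $(\Id,\cI_\rho)$, where
\begin{equation}
\cI_\rho=\Id-\rho\,I_p\otimes I_p,
\qquad
\cI_\rho[B]=\|B\|_F^2-\rho(\tr B)^2.
\label{eq:Irho}
\end{equation}

\section{Signature of the shape derivative}
\label{sec:shape}

In this section $C$ is an arbitrary proper cone.

\subsection{The derivative and its negative direction}

Fix $\cI\succ0$ and $c>0$. Write $y=x+z$ for the Moreau decomposition, in
which $x$ and $z$ are the projections of $y$ onto $\cI^{1/2}C$ and its
polar. The acceptance region
\[
A_c=\{y:T_\cI(y)\le c\}=\{y:\dist(y,(\cI^{1/2}C)^\circ)\le\sqrt c\}
\]
is convex. Since $\nabla T_\cI=2x$ is continuous, $\partial A_c$ is a $C^1$
hypersurface with outer unit normal $x/\sqrt c$. Equip it with the measure
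\[
\dd\mu_c=\frac{\phi}{2\sqrt c}\,\dd\mathcal H^{d-1}.
\]
This measure has full support. It has moments of all orders, because the
boundary of a convex set has polynomial area growth. By the coarea formula,
$\int_0^\infty\mu_c\,\dd c$ is the Gaussian measure restricted to
$\{T_\cI>0\}$.

Put $B=\cI^{-1/2}x$ and $N=-\cI^{1/2}z$. These are the maximiser in
\eqref{eq:statistic} and its Lagrange multiplier, and they depend
continuously on $y$. As $y$ ranges over $\partial A_c$, the pair $(B,N)$
ranges over all solutions of
\begin{equation}
B\in C,\qquad N\in C^*,\qquad \langle B,N\rangle=0,\qquad \cI[B]=c.
\label{eq:complementary}
\end{equation}
Define
\begin{equation}
b=b_c(\cI)=\int B\,\dd\mu_c,
\qquad
\cM=-\int B\otimes\cI^{-1}N\,\dd\mu_c.
\label{eq:bM}
\end{equation}
Note that $\cM\cI=-\int B\otimes N\,\dd\mu_c$.

\begin{theorem}[Shape derivative and its signature]
\label{thm:signature}
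Let $C$ be a proper cone and let $c>0$.
\begin{enumerate}
\item[(i)] The function $P_c$ is continuously differentiable on the
positive-definite operators, and
$\dd P_c(\cI)[\cD]=\tr(\cM\cD)$ for every self-adjoint $\cD$.
\item[(ii)] The vector $b$ lies in $\inter C$, and
\begin{equation}
\cI^{1/2}b=-\tfrac12\,\mathbb E\bigl[Y\mathbf 1_{\{T_\cI\le c\}}\bigr].
\label{eq:barycentre}
\end{equation}
\item[(iii)] The operator $\cM$ is self-adjoint, and there is $\gamma>0$
such that
\begin{equation}
\cM+\gamma\,b\otimes b\succeq0.
\label{eq:signature}
\end{equation}
If $d\ge2$, then $\cM$ has exactly one negative eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
The change of variable $B\mapsto\cI^{1/2}B$ replaces $C$, $\cD$, $b$ and
$\cM$ by $\cI^{1/2}C$, $\cI^{-1/2}\cD\cI^{-1/2}$, $\cI^{1/2}b$ and
$\cI^{1/2}\cM\cI^{1/2}$. We may therefore compute at $\cI=\Id$, where
$b=\int x\,\dd\mu_c$ and $\cM=\int x\otimes z\,\dd\mu_c$.

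(i) The maximiser in \eqref{eq:statistic} is unique and continuous in
$(\cI,y)$. By the envelope theorem, as in
\citet[Proposition~4.1]{Concordet2026}, $T_\cI(y)$ is continuously
differentiable in $\cI$. Its derivative is $O(\|y\|^2)$, locally uniformly
in $\cI$. At $\Id$, the derivative in the direction $\cD$ is
$\langle y,\cD x\rangle-\langle x,\cD x\rangle=\langle z,\cD x\rangle$.

Let $f(0)=0$ and $f'\in C_c^\infty(0,\infty)$. By dominated convergence,
$\mathbb Ef(T_\cI)=\sum_{j\ge1}v_j(\cI)\,\mathbb Ef(\chi_j^2)$ is
continuously differentiable in $\cI$. The densities of
$\chi_1^2,\dots,\chi_d^2$ are linearly independent, so each $v_j$ is a
linear combination of finitely many such expectations. Hence the $v_j$ and
$P_c$ are continuously differentiable. Differentiating
$\mathbb Ef(T_\cI)=\int f'(s)P_s(\cI)\,\dd s$ and using the coarea formula
gives
\[
\int_0^\infty f'(s)\,\dd P_s(\Id)[\cD]\,\dd s
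=\mathbb E\bigl[f'(T_{\Id})\langle z,\cD x\rangle\bigr]
=\int_0^\infty f'(s)\int\langle z,\cD x\rangle\,\dd\mu_s\,\dd s.
\]
The factor multiplying $f'(s)$ on the left is continuous in $s$ by
\eqref{eq:steiner}. The one on the right is continuous because
$\partial A_s=\sqrt s\,\partial A_1$. They therefore agree at every $s>0$.

(ii) For $h\in C^*\setminus\{0\}$, the function $\langle h,x\rangle$ is
continuous and nonnegative on $\partial A_c$. It is positive where
$x\in\inter C$. Thus $\langle h,b\rangle>0$ for all such $h$, which means
that $b\in\inter C$. The divergence theorem gives
$\int_{A_c}\nabla\phi\,\dd y=2b$, which is \eqref{eq:barycentre}.

(iii) Put
\[
g(y)=\exp\{-\tfrac12\dist^2(y,C)\}=\exp\{-\tfrac12\|z(y)\|^2\},
\qquad
H(w)=\int_{A_c}g(y+w)\,\dd y.
\]
The function $(y,w)\mapsto\mathbf 1_{A_c}(y)g(y+w)$ is log-concave.
Marginals of log-concave functions are log-concave \citep{Prekopa1973}, so
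$H$ is log-concave. The function $g$ is $C^1$ with $\nabla g=-zg$. For
$y\in A_c$ we have $\|z(y+w)\|\ge\|y\|-\sqrt c-\|w\|$. All integrands below
therefore have Gaussian decay, locally uniformly in $w$. The divergence
theorem gives
\[
\nabla H(w)=\frac1{\sqrt c}\int_{\partial A_c}x(y)\,g(y+w)\,
\dd\mathcal H^{d-1}(y).
\]
A second differentiation under the integral shows that $H$ is $C^2$, with
\[
\nabla^2H(0)=-\frac1{\sqrt c}\int_{\partial A_c}(x\otimes z)\,g\,
\dd\mathcal H^{d-1}.
\]
On $\partial A_c$ we have $\|y\|^2=c+\|z\|^2$, so $g$ is a constant multiple
of $\phi$ there. With $a=2(2\pi)^{d/2}e^{c/2}$, we obtain
\[
\nabla H(0)=a\,b,\qquad \nabla^2H(0)=-a\,\cM.
\]
Thus $\cM$ is self-adjoint. Log-concavity gives
$H\nabla^2H\preceq\nabla H\otimes\nabla H$, which at $w=0$ is
\eqref{eq:signature} with $\gamma=a/H(0)$. In particular, $\cM$ has at most
one negative eigenvalue.

If $d\ge2$, then \eqref{eq:complementary} has a solution with $N\ne0$. For
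$h\in\inter C$ and $h'\in\inter C^*$ it follows that
$\langle h',\cM h\rangle
=-\int\langle h',B\rangle\langle N,h\rangle\,\dd\mu_c<0$.
So $\cM\ne0$. Since $\tr\cM=\int\langle x,z\rangle\,\dd\mu_c=0$, a negative
eigenvalue exists.
\end{proof}

By \eqref{eq:steiner}, $T_\cI$ has a positive smooth density on
$(0,\infty)$. The implicit function theorem then shows that $q_\alpha$ is
continuously differentiable wherever it is positive. Hence the conclusions
of \citet[Theorem~4.3]{Concordet2026} hold without Assumption~4.2 of that
paper. We shall use the signature in the following form.

\begin{corollary}[Directions of ascent]
\label{cor:ascent}
If $\cD\succeq0$ and $\cD b_c(\cI)=0$, then $\dd P_c(\cI)[\cD]\ge0$.
Equality implies $\cD\cM=0$.
\end{corollary}

\begin{proof}
We have $\cD\cM=\cD(\cM+\gamma\,b\otimes b)$. A product of two
positive-semidefinite operators has nonnegative trace, and it vanishes if
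its trace does.
\end{proof}

\subsection{Extremal anisotropy has rank one}

\begin{theorem}[Rank-one reduction]
\label{thm:rank-one}
Let $C$ be a proper cone, $c>0$ and $0\prec\cI_-\preceq\cI_+$. On the
interval $\cI_-\preceq\cI\preceq\cI_+$, the maximum of $P_c$ is attained at
an operator of the form $\cI_+-w\otimes w$. The minimum is attained at an
operator of the form $\cI_-+w\otimes w$.
\end{theorem}

\begin{proof}
For $\eps>0$, let $\cI$ maximise $P_c(\cI)+\eps\tr\cI$ on the interval.
Suppose that $\cI_+-\cI$ has rank at least two. Its range then contains a
vector $h\ne0$ orthogonal to $b_c(\cI)$. For small $t>0$, the operator
$\cI+t\,h\otimes h$ lies in the interval. By Corollary~\ref{cor:ascent} it
has a strictly larger objective value, which is a contradiction. Thus
$\rank(\cI_+-\cI)\le1$, and any limit point as $\eps\downarrow0$ is a
maximiser of the required form. For the minimum, minimise the same objective
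and subtract $t\,h\otimes h$, with $h\in\range(\cI-\cI_-)$ orthogonal to
$b_c(\cI)$.
\end{proof}

\begin{corollary}[Worst case for a given condition number]
\label{cor:condition}
Let $C=\Smat_+^p$ with $p\ge2$, and let $\kappa\ge1$ and $c>0$. The largest
value of $P_c$ over operators with condition number at most $\kappa$ is
\begin{equation}
\max\{P_c(\Id-w\otimes w):\ w\text{ diagonal},\ \|w\|_F^2=1-1/\kappa\}.
\label{eq:condition}
\end{equation}
\end{corollary}

\begin{proof}
By scale invariance we may apply Theorem~\ref{thm:rank-one} with
$\cI_-=\Id/\kappa$ and $\cI_+=\Id$. If $\|w\|_F^2<1-1/\kappa$, a scalar
multiple of the maximiser is interior to the interval. This is impossible
because $\cM\ne0$. An orthogonal congruence makes $w$ diagonal.
\end{proof}

The profile \eqref{eq:profile} compresses the inverse of the efficient
information for $\Sigma$, so it does not increase the condition number.
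Consequently \eqref{eq:condition}, a search in $p-1$ variables, bounds the
least-favourable orientation problem of \citet[Section~4.3]{Concordet2026}
in every ambient dimension $q$.

\section{The least-favourable information}
\label{sec:extremal}

We return to the semidefinite setting of Section~\ref{subsec:admissible}.

\begin{theorem}[Least-favourable information]
\label{thm:main}
Let $0\le\rho<1/p$. For every $\rho$-admissible pair $(\cK,\cI)$,
\begin{equation}
\Pr(T_\cI>c)\le\Pr(T_{\cI_\rho}>c)\qquad\text{for all }c\ge0.
\label{eq:main}
\end{equation}
Equality holds for some $c>0$ if and only if $(\cK,\cI)$ is congruent to
$(\Id,\cI_\rho)$.

If $1/p\le\rho<1$ and $c>0$, the supremum of $\Pr(T_\cI>c)$ over
$\rho$-admissible pairs is
$\frac12\Pr(\chi_{d-1}^2>c)+\frac12\Pr(\chi_d^2>c)$.
\end{theorem}

We first construct, at every admissible pair, an admissible direction of
ascent. We then show that a maximiser exists, and finally identify it. Until
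the proof of the last assertion, $c>0$ and $\rho<1/p$ are fixed.

\subsection{An admissible direction of ascent}

\begin{lemma}[Isotropic majorant through a given point]
\label{lem:scaling}
Let $\cK\succ0$ be acute and let $b\in\inter C$. There is $W\in\inter C$
such that $\cQ_Wb=\cK b$ and $\cK\preceq\cQ_W$.
\end{lemma}

\begin{proof}
For each atom, $b-t\,uu^\top\in C$ when $t>0$ is small. Hence
$u^\top(\cK b)u\ge t\,\cK[uu^\top]>0$, and $\cK b\succ0$. The
Nesterov--Todd scaling point
\[
W=b^{-1/2}\{b^{1/2}(\cK b)b^{1/2}\}^{1/2}b^{-1/2}
\]
satisfies $WbW=\cK b$. The operator $\cG=\cQ_W^{-1}\cK$ maps $C$ into $C$
and fixes $b$. It therefore maps $\{B\in E:-b\preceq B\preceq b\}$ into
itself. This set is a bounded neighbourhood of zero, so $\cG$ has spectral
radius at most one. Since $\cG$ is similar to
$\cQ_W^{-1/2}\cK\cQ_W^{-1/2}$, we obtain $\cK\preceq\cQ_W$.
\end{proof}

Given an admissible pair, apply Lemma~\ref{lem:scaling} with $b=b_c(\cI)$.
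Theorem~\ref{thm:signature}(ii) permits this. Put
\begin{equation}
\cD=\cQ_W-\cK,\qquad\text{so that}\qquad \cD\succeq0,\quad \cD b=0.
\label{eq:direction}
\end{equation}
For $0\le t\le1$ the pair $(\cK+t\cD,\cI+t\cD)$ is admissible. Indeed,
$\cK+t\cD$ is a convex combination of acute operators and dominates $\cK$,
while the difference of the two members of the pair is unchanged. By
Corollary~\ref{cor:ascent}, $\dd P_c(\cI)[\cD]\ge0$.

\begin{lemma}[Bounds on the lost information]
\label{lem:loss}
Let $(\cK,\cI)$ be $\rho$-admissible and put $\cJ=\cK-\cI$.
\begin{enumerate}
\item[(i)] $\cJ[B]\le p\rho\,\cK[B]$ for every $B\in C$.
\item[(ii)] If $W\in\inter C$ and $\cK\preceq\cQ_W$, then
$\cJ\preceq p\rho\,\cQ_W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B=\sum_{i=1}^p\lambda_iu_iu_i^\top$ be a spectral decomposition into
atoms. Since $\cJ\succeq0$,
\[
\cJ[B]\le p\sum_i\lambda_i^2\cJ[u_iu_i^\top]
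\le p\rho\sum_i\lambda_i^2\cK[u_iu_i^\top].
\]
If $B\in C$, acuteness bounds the last sum by $\cK[B]$, which proves (i).
For (ii), a congruence reduces the claim to $W=I_p$. The last sum is then at
most $\sum_i\lambda_i^2=\|B\|_F^2$.
\end{proof}

\subsection{Existence of a maximiser}

The admissible class is not compact, even modulo congruence, because $\cI$
can approach a singular operator. We exclude this degeneration by a barrier
argument.

\begin{proposition}[Attainment]
\label{prop:existence}
The supremum $\overline P$ of $P_c(\cI)$ over $\rho$-admissible pairs is
attained.
\end{proposition}

\begin{proof}
Let $\mathfrak A$ be the set of admissible pairs with $\cK\preceq\Id$. By
scale invariance, the supremum over $\mathfrak A$ is also $\overline P$. For
$\eps>0$, let $(\cK_\eps,\cI_\eps)$ maximise
\begin{equation}
P_c(\cI)+\eps\log\det\cI
\label{eq:barrier}
\end{equation}
on $\mathfrak A$. A maximiser exists because the superlevel sets are
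compact. Since $\log\det\cI_\eps\le0$, comparison with any fixed pair in
$\mathfrak A$ shows that $P_c(\cI_\eps)\to\overline P$ as
$\eps\downarrow0$. It suffices to find a limit point of $\cI_\eps$ that is
positive definite. We omit the subscript $\eps$ in the first two steps.

\emph{Step 1: coercivity on the cone.} For $X\in\inter C$ with blocks $X_a$,
put
\[
L(X)=\log\det\cQ_X=\sum_a(p_a+1)\log\det X_a.
\]
This function is strictly concave. At the matrix $D$ with blocks
$\sqrt{p_a+1}\,I_{p_a}$, we have $\nabla L(D)=D$ and $\|D\|_F^2=2d$.

Apply Lemma~\ref{lem:scaling} with $b=D$, and call the scaling point $W_0$.
Congruence by $W_0^{-1/2}$ keeps the pair in $\mathfrak A$, preserves $P_c$,
and subtracts $L(W_0)$ from $\log\det\cI$. Maximality gives $L(W_0)\ge0$,
and so
\[
L(\cK D)=L(W_0DW_0)=2L(W_0)+L(D)\ge L(D).
\]
On the other hand, $\langle\nabla L(D),\cK D-D\rangle\le0$ because
$\cK\preceq\Id$. Strict concavity forces $\cK D=D$. Hence
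$\cK\succeq(2d)^{-1}D\otimes D$. On $C$ we have
$\langle D,B\rangle\ge\tr B\ge\|B\|_F$, so Lemma~\ref{lem:loss}(i) yields
\begin{equation}
\cI[B]\ge\delta\|B\|_F^2\quad\text{for }B\in C,
\qquad \delta=\frac{1-p\rho}{2d}.
\label{eq:coercive}
\end{equation}

\emph{Step 2: a first-order condition.} Take $b=b_c(\cI)$, and $W$ and $\cD$
as in \eqref{eq:direction}. Put
$\lambda=\|W\|_{\mathrm{op}}^2=\|\cQ_W\|_{\mathrm{op}}$. Then $\lambda\ge1$,
because $\cK\preceq\cQ_W$ and $\cK D=D$. For $0\le t\le1$, the pair
\[
\{1+t(\lambda-1)\}^{-1}(\cK+t\cD,\ \cI+t\cD)
\]
belongs to $\mathfrak A$. Differentiating \eqref{eq:barrier} along this path
at $t=0$ gives
\[
\dd P_c(\cI)[\cD]+\eps\{\tr(\cI^{-1}\cD)-d(\lambda-1)\}\le0.
\]
The first term is nonnegative, so $\tr(\cI^{-1}\cD)\le d(\lambda-1)$. As
$\cD\succeq0$, this implies $\cD\preceq d(\lambda-1)\cI$. By
Lemma~\ref{lem:loss}(ii),
\[
(1-p\rho)\cQ_W\preceq\cQ_W-(\cK-\cI)=\cD+\cI\preceq d\lambda\,\cI.
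\]
Thus $\widehat W=W/\sqrt\lambda$ satisfies
\begin{equation}
\|\widehat W\|_{\mathrm{op}}=1,
\qquad
(1-p\rho)\cQ_{\widehat W}\preceq d\,\cI,
\qquad
\widehat Wb\widehat W=\lambda^{-1}\cK b.
\label{eq:What}
\end{equation}

\emph{Step 3: passage to the limit.} The vectors $b_\eps=b_c(\cI_\eps)$ are
bounded, by \eqref{eq:barycentre} and \eqref{eq:coercive}. Along a sequence
$\eps\downarrow0$ we may therefore assume that
\[
(\cK_\eps,\cI_\eps,b_\eps,\widehat W_\eps)\longrightarrow
(\cK_*,\cI_*,b_*,\widehat W_*).
\]
The bound \eqref{eq:coercive} also holds for $\cI_*$. Consequently
$C_*=\cI_*^{1/2}C$ is closed and pointed, and it is a proper cone in the
nonzero space $E_*=\range(\cI_*)$. The same bound confines the maximisers in
\eqref{eq:statistic} to the set $\delta\|B\|_F^2\le\|y\|^2$. It follows that
$T_{\cI_\eps}(y)\to T_*(y):=\|\Pi_{C_*}(y)\|^2$ for every $y$. The law of
$T_*(Y)$ has no atom at $c$, so \eqref{eq:barycentre} gives
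\[
\cI_*^{1/2}b_*=-\tfrac12\,\mathbb E\bigl[Y\mathbf 1_{\{T_*(Y)\le c\}}\bigr].
\]
The component of $Y$ orthogonal to $E_*$ does not contribute to this
expectation. Theorem~\ref{thm:signature}(ii), applied to $C_*$ in $E_*$ with
identity information, therefore places $\cI_*^{1/2}b_*$ in the relative
interior of $C_*$. That relative interior equals $\cI_*^{1/2}(\inter C)$
\citep[Theorem~6.6]{Rockafellar1970}. Hence there is $B_*\succ0$ with
$B_*-b_*\in\ker\cI_*$.

By \eqref{eq:What}, $\ker\cI_*\subseteq\ker\cQ_{\widehat W_*}$ and
$\widehat W_*\ne0$. Therefore
\[
\lim\lambda_\eps^{-1}\cK_\eps b_\eps
=\widehat W_*b_*\widehat W_*=\widehat W_*B_*\widehat W_*\ne0,
\]
and $\lambda_\eps$ is bounded along the sequence. For every atom,
$(u^\top W_\eps u)^2\ge\cI_\eps[uu^\top]\ge\delta$. Thus
$\widehat W_*\succ0$, and \eqref{eq:What} gives $\cI_*\succ0$. The pair
$(\cK_*,\cI_*)$ is admissible and attains $\overline P$.
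\end{proof}

\subsection{Identification of the maximiser}

\begin{lemma}[Rigidity]
\label{lem:rigidity}
If an admissible pair $(\cK,\cI)$ attains $\overline P$, then $\cK=\cQ_W$
for some $W\in\inter C$.
\end{lemma}

\begin{proof}
Take $b$, $W$ and $\cD$ as in \eqref{eq:direction}. Maximality gives
$\dd P_c(\cI)[\cD]\le0$, so $\cD\cM=0$ by Corollary~\ref{cor:ascent}. Put
$\cG=\cQ_W^{-1}\cK=\Id-\cQ_W^{-1}\cD$. Then $\cG\cM\cI=\cM\cI$, and taking
traces gives
\[
\int\langle\cG B,N\rangle\,\dd\mu_c=\int\langle B,N\rangle\,\dd\mu_c=0.
\]
The first integrand is continuous, and it is nonnegative because
$\cG C\subseteq C$. Since $\mu_c$ has full support, it vanishes at every
solution of \eqref{eq:complementary}.

Take $B$ proportional to an atom $uu^\top$, and $N=I_p-uu^\top$. The
positive-semidefinite matrix $\cG(uu^\top)$ is orthogonal to $N$, so it is a
multiple of $uu^\top$. Thus every atom is an eigenvector of $\cG$. The
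eigenvalue depends continuously on the atom and takes finitely many values.
The atoms of a block form a connected set that spans the block, so $\cG$ is
scalar on each block. Finally $\cG b=b$ with $b\succ0$, whence $\cG=\Id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(\cK,\cI)$ be any maximising pair; one exists by
Proposition~\ref{prop:existence}. By Lemma~\ref{lem:rigidity} and a
congruence, we may assume that $\cK=\Id$. The operator $\cJ=\Id-\cI$ is then
positive semidefinite, with $\cJ[uu^\top]\le\rho$ on atoms. The
Cauchy--Schwarz inequality gives $\cJ[uu^\top,vv^\top]\le\rho$ for any two
atoms.

We now represent the same $\cI$ in a second way. Put
$\cK'=\cI+\rho\,I_p\otimes I_p$. For any two atoms,
\begin{equation}
\cK'[uu^\top,vv^\top]=(u^\top v)^2-\cJ[uu^\top,vv^\top]+\rho
\ge(u^\top v)^2.
\label{eq:second}
\end{equation}
So $\cK'$ is acute, and $(\cK'-\cI)[uu^\top]=\rho\le\rho\,\cK'[uu^\top]$.
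Thus $(\cK',\cI)$ is also an admissible maximising pair, and
Lemma~\ref{lem:rigidity} gives $\cK'=\cQ_W$ for some $W\in\inter C$. Taking
$v=u$ in \eqref{eq:second} shows that $W\succeq I_p$. Hence
\[
0\preceq\cQ_W-\Id=\rho\,I_p\otimes I_p-\cJ\preceq\rho\,I_p\otimes I_p.
\]
It follows that $\cQ_W-\Id=\theta\,I_p\otimes I_p$ for a scalar $\theta$.
Evaluate this identity on atoms formed from two orthogonal eigenvectors
$u,v$ of $W$. This gives $\theta=(u^\top Wv)^2-(u^\top v)^2=0$. Therefore
$\cK'=\Id$ and $\cI=\cI_\rho$.

Every maximising pair is thus congruent to $(\Id,\cI_\rho)$. This proves
\eqref{eq:main} for $c>0$, together with its equality case. Right continuity
gives the case $c=0$.

Finally let $\rho\ge1/p$. Every proper cone lies in a half-space, and
enlarging the cone increases \eqref{eq:statistic}. This gives the stated
upper bound. For each $\rho'<1/p$, the pair $(\Id,\cI_{\rho'})$ is
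$\rho$-admissible. The operator $\cI_{\rho'}^{1/2}$ fixes traceless matrices
and multiplies $I_p$ by $(1-p\rho')^{1/2}$. As $\rho'\uparrow1/p$, the cones
$\cI_{\rho'}^{1/2}C$ therefore increase, and their union is dense in the
half-space $\{B:\tr B\ge0\}$. The bound is approached by monotone
convergence.
\end{proof}

The case $\rho=0$, $c=0$ can be stated without reference to testing.

\begin{corollary}[A matrix Slepian inequality]
\label{cor:slepian}
Let $Z$ be a centred Gaussian element of $\Smat^p$ such that
$\operatorname{Cov}(u^\top Zu,v^\top Zv)\ge0$ for all $u,v\in\mathbb R^p$.
Let $Y$ be standard Gaussian in $\Smat^p$, that is, a matrix from the
Gaussian orthogonal ensemble. Then
\[
\Pr(Z\succeq0)\ge\Pr(Y\succeq0).
\]
\end{corollary}

\begin{proof}
The covariance $\cI$ of $Z$ is acute. If it is nonsingular, then $(\cI,\cI)$
is $0$-admissible. Moreover $T_\cI(y)=0$ exactly when $\cI^{1/2}y\preceq0$,
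so the claim follows from \eqref{eq:main} and symmetry. In general, apply
this to $Z+\eps Y$ with $Y$ independent of $Z$. Then let $\eps\downarrow0$,
using that $\Smat_+^p$ is closed.
\end{proof}

\section{Applications to linear mixed models}
\label{sec:applications}

The statements below concern the law $T_\cI$ computed from the information
of a given design, which is assumed nonsingular. By continuity of $P_c$ they
pass to every nonsingular limit of normalised informations. Under the
conditions recalled before \eqref{eq:profile}, they therefore bound the
asymptotic rejection probability of the likelihood-ratio test.

\subsection{General Gaussian covariance models}

Let $X$ be Gaussian with mean $F\beta$ and covariance
$V=R(\psi)+\mathcal L(\Sigma)$, where $\mathcal L$ is linear and preserves
positive semidefiniteness. The mean parameter is orthogonal to the
covariance parameters and can be ignored. For $H,H'\succeq0$, the
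information for $\Sigma$ satisfies
\[
\tfrac12\tr\{V^{-1}\mathcal L(H)V^{-1}\mathcal L(H')\}\ge0.
\]
At a null point of rank $r$, choose any $\Gamma\in\mathbb R^{q\times p}$
with $U^\top\Gamma=I_p$. Let $\cK[B]$ be the information in the direction
$\Gamma B\Gamma^\top$. Then $\cK$ is acute, and $\cI\preceq\cK$ by
\eqref{eq:profile}. Theorem~\ref{thm:main} thus applies to every such model,
with
\begin{equation}
\rho=\max_{\|u\|=1}\Bigl\{1-\frac{\cI[uu^\top]}{\cK[uu^\top]}\Bigr\}.
\label{eq:rho}
\end{equation}
This is the largest squared multiple correlation between the score for one
additional random effect, in a direction $\Gamma u$, and the scores that are
profiled out. The number of nuisance parameters is unrestricted.

For example, suppose that $M$ observations have covariance
\[
V=\tau I_M+\sum_{a=1}^\ell Z_a(G_a\otimes\Sigma_a)Z_a^\top,
\qquad \Sigma_a\in\Smat_+^{p_a}.
\]
Here $\otimes$ is the Kronecker product, $G_a\in\Smat_+^{n_a}$ is known, and
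$\tau$ is unknown. This covers nested, crossed and genetically correlated
random effects. Consider testing that all $\Sigma_a$ vanish. For an atom in
block $a$, the matrix $A=\mathcal L(uu^\top)$ has rank at most $n_a$. The
fraction of information lost is $(\tr A)^2/(M\tr A^2)\le n_a/M$. One may
therefore take $\rho=\max_a n_a/M$, whatever the matrices $Z_a$ and $G_a$.

\subsection{Clustered designs}

Consider independent observations
\begin{equation}
X_i\sim\mathcal N_{m_i}(F_i\beta,\ \tau I_{m_i}+L_i\Sigma L_i^\top),
\qquad i=1,\dots,n,
\label{eq:lmm}
\end{equation}
with mean cluster size $\bar m=n^{-1}\sum_im_i$. Let $V_i$ be the covariance
of $X_i$ at a null point $\Sigma_0$ of rank $r$. Let $Q_i$ be the orthogonal
projector onto the orthogonal complement of $L_i\range(\Sigma_0)$. Then
$V_iQ_i=\tau Q_i$ and $\tau^{-1}Q_i\preceq V_i^{-1}$. Let $\eta\in[0,1)$ be
such that
\begin{equation}
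\tau^{-1}\Gamma^\top L_i^\top Q_iL_i\Gamma
\succeq(1-\eta)\,\Gamma^\top L_i^\top V_i^{-1}L_i\Gamma
\qquad\text{for all }i.
\label{eq:eta}
\end{equation}
One can take $\eta=0$ if $r=0$. The same is true if the columns of
$L_i\Gamma$ are orthogonal to $L_i\range(\Sigma_0)$ in every cluster, as for
a random intercept with covariates centred within clusters. If the $L_i$ are
fixed and have full column rank, one can let $\eta\to0$ as the positive
eigenvalues of $\Sigma_0/\tau$ tend to infinity with the range fixed.

\begin{theorem}[Balanced designs are least favourable]
\label{thm:balanced}
In model \eqref{eq:lmm}, let $\tau$ be unknown, $\bar m>q$ and
$p=q-r\ge2$. Put
\begin{equation}
\rho=1-(1-\eta)^2\Bigl(1-\frac1{\bar m-r}\Bigr).
\label{eq:rho-lmm}
\end{equation}
If $\rho<1/p$, then $T_\cI$ is stochastically dominated by $T_{\cI_\rho}$.
This always applies when $\eta=0$, in which case $\rho=1/(\bar m-r)$, and
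the bound is attained when all $L_i$ are equal.

In particular, for testing $\Sigma=0$, every design satisfies
\begin{equation}
\Pr(T_\cI>c)\le\Pr(T_{\cI_{1/\bar m}}>c),\qquad c>0,
\label{eq:design-free}
\end{equation}
with equality if and only if the matrices $L_i^\top L_i$ are all equal.

If $\tau$ is known, the domination holds with $\rho=1-(1-\eta)^2$, provided
$\rho<1/p$, and with no condition on $\bar m$. The isotropic law is then
least favourable for testing $\Sigma=0$.
\end{theorem}

\begin{proof}
The information in the direction $(a,H)$ of $(\tau,\Sigma)$ is
\begin{equation}
\frac12\sum_i\bigl\|V_i^{-1/2}(aI_{m_i}+L_iHL_i^\top)V_i^{-1/2}\bigr\|_F^2.
\label{eq:lmm-information}
\end{equation}
Suppose that $U^\top HU=uu^\top$, and put $t=\Gamma u$. Since
$Q_iL_i=Q_iL_iUU^\top$, we have
$Q_iL_iHL_i^\top Q_i=(Q_iL_it)(Q_iL_it)^\top$. Write $g_i=\|Q_iL_it\|^2$ and
$\nu_i=\tr Q_i\ge m_i-r$. Compression by $Q_i$ does not increase the
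Frobenius norm. Hence
\begin{align*}
2\tau^2\,\cI[uu^\top]
&\ge\min_a\sum_i(\nu_ia^2+2ag_i+g_i^2)\\
&=\sum_ig_i^2-\frac{(\sum_ig_i)^2}{\sum_i\nu_i}
\ \ge\ \Bigl(1-\frac1{\bar m-r}\Bigr)\sum_ig_i^2,
\end{align*}
where the last step uses the Cauchy--Schwarz inequality. By \eqref{eq:eta},
\[
\sum_ig_i^2\ge\tau^2(1-\eta)^2\sum_i(t^\top L_i^\top V_i^{-1}L_it)^2
=2\tau^2(1-\eta)^2\,\cK[uu^\top].
\]
So $(\cK,\cI)$ is admissible for \eqref{eq:rho-lmm}, and
Theorem~\ref{thm:main} applies. When $\tau$ is known, set $a=0$ in the same
calculation.

Suppose next that $L_i=L$ for all $i$, and write $Q$ for the common
projector. Nonsingularity of the information forces $L$ to have full column
rank. We can then choose $\Gamma$ with $QL\Gamma=L\Gamma$, so that $\eta=0$.
The projector $I-Q$ equals $LH_0L^\top$ for some $H_0$ with $H_0U=0$. The
choice $H=\Gamma B\Gamma^\top-aH_0$ makes the compression of
\eqref{eq:lmm-information} an equality. With $W=\Gamma^\top L^\top L\Gamma$
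we obtain
\[
\cI[B]=\frac n{2\tau^2}
\Bigl\{\tr(WBWB)-\frac{(\tr WB)^2}{\bar m-r}\Bigr\},
\]
which is congruent to $\cI_{1/(\bar m-r)}$.

For $r=0$, take $U=\Gamma=I_q$. The last display then holds whenever
$L_i^\top L_i=W$ for all $i$. Conversely, equality in \eqref{eq:design-free}
makes $(\cK,\cI)$ congruent to $(\Id,\cI_{1/\bar m})$. The fraction of
information lost is then exactly $1/\bar m$ for every $u$. Equality in the
Cauchy--Schwarz step forces $g_i=u^\top L_i^\top L_iu$ to be independent of
$i$ for every $u$.
\end{proof}

\begin{remark}[The role of $\eta$]
For $r\ge1$, some restriction on the design is necessary. Let $\tau$ be
known, $m_i=1$, $L_i=(1,\xi_i^\top)$ and $\Sigma_0=e_1e_1^\top$. Take the
$\xi_i\in\mathbb R^p$ to be independent copies of a spherically symmetric
vector $\xi$ with bounded, nonconstant radius $R$. The limiting reduced
information is proportional to $\operatorname{Var}(\xi^\top B\xi)$, and
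hence to $\|B\|_F^2-\rho(\tr B)^2$ with
\[
\rho=\frac12\Bigl\{\frac{(p+2)(\mathbb ER^2)^2}{p\,\mathbb ER^4}-1\Bigr\}.
\]
This tends to $1/p$ as $R$ approaches a positive constant. Such designs
approach the half-space bound.
\end{remark}

\subsection{Critical values}

The extremal law can be simulated without semidefinite programming. For
$\rho=0$ it is the law of $\sum_j\{\lambda_j(Y)_+\}^2$, where the
$\lambda_j$ are eigenvalues. For $\rho>0$, use
$\rho(\tr B)^2=\max_s(2s\tr B-s^2/\rho)$ and exchange the two maxima in
\eqref{eq:statistic}. This gives
\[
T_{\cI_\rho}=\max_{s\ge0}
\Bigl[\sum_{j=1}^p\{(\lambda_j(Z)+s)_+\}^2-\frac{s^2}\rho\Bigr],
\qquad
Z=Y-\bigl(1-\sqrt{1-p\rho}\bigr)\frac{\tr Y}p\,I_p.
\]
For $C=\Smat_+^2$, the cone $\cI_\rho^{1/2}C$ is circular, with half-angle
$\vartheta$ given by $\tan\vartheta=(1-2\rho)^{-1/2}$. Its weights are
\[
(v_0,v_1,v_2,v_3)
=\tfrac12(1-\sin\vartheta,\ \cos\vartheta,\ \sin\vartheta,\ 1-\cos\vartheta).
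\]
Table~\ref{tab:critical} lists the resulting critical values. The entries
for $\rho=0$ and $\rho=1/3$ are the values $5.4845$ and $6.1252$ that
\citet{Concordet2026} computes for two particular balanced models. By
Theorem~\ref{thm:balanced}, the first is valid for every design with known
residual variance. The second is valid for every design with $\bar m\ge3$.

\begin{table}[ht]
\centering
\caption{Sharp design-free $5\%$ critical values for testing that a
$2\times2$ random-effects covariance matrix vanishes.}
\label{tab:critical}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $\tau$ known & $\bar m=10$ & $\bar m=5$ & $\bar m=3$ & half-space bound\\
\midrule
$\rho$ & $0$ & $1/10$ & $1/5$ & $1/3$ & $1/2$\\
$q_{0.05}$ & $5.48$ & $5.63$ & $5.81$ & $6.13$ & $7.05$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

In Gaussian covariance models, anisotropy has two sources, and
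Theorem~\ref{thm:main} separates their effects. Imbalance of the design
keeps the information acute, and by itself can only lower the critical value
from its isotropic level. Any increase above that level is due to profiling.
The largest possible increase is determined by the single number
\eqref{eq:rho}, and it is already attained with one scalar nuisance
parameter.

The bounds are asymptotic and concern the top stratum, which is the whole
null when $r=0$. We make no claim about the likelihood-ratio statistic on
lower strata, where the null cone is not convex and the log-concavity
argument does not apply. Uniform inference near the boundary by other
methods is studied by \citet{EkvallBottai2025}.

Corollary~\ref{cor:condition} leaves one matrix undetermined. It is natural
to expect the maximum in \eqref{eq:condition} at a multiple of $I_p$. The
operator $\cI_\rho$ with $\rho=(1-1/\kappa)/p$ would then also be least
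favourable among all operators with condition number at most $\kappa$. We
have not proved this. It appears to require the second variation of $P_c$,
whereas all the arguments above use only the first.

\end{document}
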